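# How Much Approximate Preconditioning in Face Can Gain over Diagonal Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate preconditioning in face computes one inner preconditioner for the Hessian of a box-constrained quadratic program and masks it to the current free set. We characterize the Hessians for which this can work on every free set. Suppose that, on every free set, the exact inverse leaves at most $r$ eigenvalues on each side of an interval with endpoint ratio $K$. We prove that the Hessian is then spectrally equivalent, with ratio $O(K\min\{r,K\})$, to a diagonal matrix plus a matrix of rank $O(r)$. For an arbitrary inner preconditioner, the ratio is $O(rK^2)$. The usual outlier estimate of $N$ conjugate gradient iterations on every face therefore implies $O(N^{3/2})$, respectively $O(N^{5/2})$, iterations with a diagonal plus low-rank preconditioner. Both exponents are attained.

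## 1 Introduction

We consider the quadratic programming problem

$$
\operatorname*{arg\,min}_x\ \tfrac12x^TAx-x^Tb\quad\text{s.t.}\quad l\le x\le u,
$$

with a symmetric positive definite (SPD) Hessian $A\in\mathbb R^{n\times n}$. MPGP-type algorithms [2] solve it by running the conjugate gradient (CG) method on a changing set of free variables. Preconditioning in face [3] has to be updated whenever this set changes. Kružík and Horák [1] study an approximate variant, which computes an inner preconditioner once and discards the active components of its output.

For the exact inverse as the inner preconditioner, they bound both the number of non-unit eigenvalues and the condition number. Their estimates extend easily to show that the method works on every face if $A$ is well conditioned after a diagonal scaling and a low-rank correction. Such Hessians, however, already have a cheap preconditioner that restricts exactly to every face.

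We ask the converse question. *Is there any other Hessian for which some inner preconditioner works on every face?*

Qualitatively, there is none. Quantitatively, the inner preconditioner can gain a polynomial factor, and we find its exponent. Suppose that every face has at most $r\ge1$ outlying eigenvalues at each end of the spectrum, and that the rest have ratio at most $K$. Then a single diagonal matrix plus a correction of rank $O(r)$ achieves the following on all faces, where $N=r+\sqrt K$.

| Inner preconditioner in the hypothesis | Resulting condition number | Resulting CG iterations |
|---|---|---|
| $A^{-1}$ | $O(K\min\{r,K\})$ | $O(N^{3/2})$ |
| any SPD matrix | $O(rK^2)$ | $O(N^{5/2})$ |

The constants are absolute, and the bounds hold for each individual Hessian. The version without outliers follows from a rescaling theorem of Tselishchev [4], which gives no useful bound once a single eigenvalue is large. Allowing outliers changes the answer, since the factor $r$ cannot be removed.

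Section 2 introduces the notation and proves the easy implication. Section 3 proves a rescaling theorem for intermediate eigenvalues, and Section 4 derives the bounds above from it. Section 5 constructs Hessians attaining the bounds. Related work is discussed in Section 6.

## 2 Approximate Preconditioning in Face

Let $\mathcal F\subseteq\{1,\dots,n\}$ be the free set, $\mathcal A$ its complement, and $P_{\mathcal F}$ the coordinate projection onto $\mathcal F$. Given an SPD inner preconditioner $H$, approximate preconditioning in face applies $P_{\mathcal F}HP_{\mathcal F}$ to the gradient. The CG steps on the face are governed by the spectrum of $H_{\mathcal{FF}}A_{\mathcal{FF}}$. We write

$$
C_{\mathcal F}=(A^{-1})_{\mathcal{FF}}A_{\mathcal{FF}} .
$$

Eigenvalues $\lambda_j$ and singular values $s_j$ are ordered decreasingly and are zero beyond the order of the matrix. The letter $D$ always denotes a positive diagonal matrix.

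For positive semidefinite $X$ and $Y$,

$$
\lambda_j(Y_{\mathcal{FF}}X_{\mathcal{FF}})=s_j(X^{1/2}P_{\mathcal F}Y^{1/2})^2. \tag{1}
$$

These numbers do not change when $X,Y$ are replaced by $D^{1/2}XD^{1/2}$, $D^{-1/2}YD^{-1/2}$. If $Y\preceq Y'+R$, where $Y',R\succeq0$ and $\operatorname{rank}R\le r$, Weyl's inequalities give

$$
\lambda_{j+r}(Y_{\mathcal{FF}}X_{\mathcal{FF}})\le\lambda_j(Y'_{\mathcal{FF}}X_{\mathcal{FF}}). \tag{2}
$$

The same comparison holds in the argument $X$.

**Theorem 2.1 (Kružík and Horák [1, Section 5]).** *The eigenvalues of $C_{\mathcal F}$ lie in $[1,(\kappa(A)+1)^2/(4\kappa(A))]$, and at most $\operatorname{rank}A_{\mathcal{AF}}$ of them differ from $1$.*

The next definition accounts for both kinds of information in this theorem.

**Definition 2.2 (Trimmed condition number).** For a matrix $B$ of order $k$ with positive eigenvalues, let $\kappa_r(B)=\lambda_{r+1}(B)/\lambda_{k-r}(B)$ if $k>2r$, and $\kappa_r(B)=1$ otherwise. Put

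$$
K_r(H)=\max_{\mathcal F}\kappa_r(H_{\mathcal{FF}}A_{\mathcal{FF}}),\qquad
N(H)=\max_{\mathcal F}\min_{r\ge0}\Big(r+\sqrt{\kappa_r(H_{\mathcal{FF}}A_{\mathcal{FF}})}\Big).
$$

The quantity $N(H)$ is the usual estimate of the work on the worst face. It counts the outliers to be deflated and the CG iterations needed for a fixed error reduction on the remaining spectrum. The interval containing that spectrum may depend on the face.

**Lemma 2.3 (Diagonal plus low-rank preconditioner).** *For every $D$ and $r$ there is an SPD matrix $M$, equal to a positive diagonal matrix plus a matrix of rank at most $2r$, such that*

$$
\kappa(M_{\mathcal{FF}}^{-1}A_{\mathcal{FF}})\le\kappa_r(DA)\quad\text{for all }\mathcal F .
$$

*Conversely, if $M$ is SPD and $\operatorname{rank}(M-D^{-1})\le s$, then $\kappa(M^{-1}A)\ge\kappa_s(DA)$.*

*Proof.* If $n\le2r$, take $M=A$. Otherwise, replace the eigenvalues $\lambda_{r+1},\dots,\lambda_{n-r}$ of $D^{1/2}AD^{1/2}$ by $\lambda_{n-r}$, and call the result $D^{1/2}MD^{1/2}$. Then $M\preceq A\preceq\kappa_r(DA)M$, and these inequalities pass to principal submatrices. The converse is the min-max principle applied on the kernel of $M-D^{-1}$. ∎

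Such an $M$ is applied exactly on any face by the Woodbury formula. Only a matrix of order at most $2r$ has to be updated.

**Theorem 2.4 (Sufficient condition).** *If $K=\kappa_r(DA)$, then $K_{2r}(A^{-1})\le(K+1)^2/(4K)$.*

*Proof.* We may assume $n>2r$ and, by scaling invariance, $D=I$. Clip the eigenvalues of $A$ to $[\lambda_{n-r},\lambda_{r+1}]$ to obtain $\hat A$. Then $A\preceq\hat A+R$ and $A^{-1}\preceq\hat A^{-1}+R'$, with $R,R'\succeq0$ of rank at most $r$. Applying (2) twice and Theorem 2.1 to $\hat A$ gives $\lambda_{2r+1}(C_{\mathcal F})\le(K+1)^2/(4K)$. All eigenvalues of $C_{\mathcal F}$ are at least $1$. ∎

## 3 A Rescaling Theorem

We now construct a diagonal scaling from information about all faces. The first lemma chooses the scaling so that the large eigenvalues of two matrices are carried equally by each coordinate.

**Lemma 3.1 (Balanced scaling).** *Let $X,Y$ be SPD and $0<\tau<\tau'$. There is a $D$ with the following property. For $\hat X=D^{1/2}XD^{1/2}$ and $\hat Y=D^{-1/2}YD^{-1/2}$, there are matrices $0\preceq U,V\preceq I$ such that:*

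1. *$U_{ii}=V_{ii}=:p_i$ for all $i$.*
2. *The orthogonal projections $\Pi_U,\Pi_V$ onto their ranges are the spectral projections of $\hat X,\hat Y$ for $(\tau,\infty)$.*
3. *Each of $\hat X,\hat Y$ has at most $\nu:=\sum_ip_i$ eigenvalues in $[\tau',\infty)$.*

*Proof.* Let $g$ be $0$ on $(0,\tau]$, $1$ on $[\tau',\infty)$, and linear in between. Put $\varphi(\lambda)=\int_0^\lambda g(t)\,dt/t$. For $D=\operatorname{diag}(e^{t_i})$, consider

$$
\Phi(t)=\operatorname{tr}\varphi(\hat X)+\operatorname{tr}\varphi(\hat Y).
$$

Since $\Phi(t)\ge\varphi(e^{t_i}X_{ii})+\varphi(e^{-t_i}Y_{ii})$ for each $i$, this $C^1$ function is coercive and has a minimizer. Its partial derivatives are $g(\hat X)_{ii}-g(\hat Y)_{ii}$. At the minimizer, take $U=g(\hat X)$ and $V=g(\hat Y)$. ∎

The hypothesis on the faces permits $r$ large singular values, whose singular vectors may vary arbitrarily with $\mathcal F$. The next lemma replaces them by fixed subspaces, at the cost of a factor $\sqrt r$ and a set of exceptional coordinates.

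**Lemma 3.2 (Common exceptional subspaces).** *Let $T(\theta)=Z_1\operatorname{diag}(\theta)Z_2$ for $\theta\in\mathbb C^n$, with fixed $Z_1,Z_2\in\mathbb R^{n\times n}$. Let $r\ge1$ and $K>0$, and suppose $s_{r+1}(Z_1P_{\mathcal F}Z_2)\le K$ for all $\mathcal F$. For every probability vector $\omega$ there are subspaces $\mathcal L,\mathcal R\subset\mathbb C^n$ of a common dimension $j$, and an index set $J$, such that*

$$
\frac j{12r}+\omega(J)\le\frac12 \tag{3}
$$

*and*

$$
|x^*T(\eta)y|\le202\sqrt r\,K\,\|x\|\,\|y\| \tag{4}
$$

*whenever $x\perp\mathcal L$, $y\perp\mathcal R$, $\|\eta\|_\infty\le1$, and $\eta$ vanishes on $J$.*

*Proof.* Put $\sigma=3K$ and

$$
w(\theta)=\sum_k\max\Big\{0,\ln\frac{s_k(T(\theta))}{\sigma}\Big\}.
$$

The product of the $k$ largest singular values is the largest modulus of the determinant of a $k\times k$ compression. Hence

$$
e^{w(\theta)}=\max_{k\ge0}\ \max_{Q_1,Q_2}\ \sigma^{-k}\,|\det(Q_1^*T(\theta)Q_2)|, \tag{5}
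$$

where $Q_1,Q_2$ have $k$ orthonormal columns and the empty determinant is $1$.

Each $\theta_i$ multiplies a matrix of rank at most one, so every determinant in (5) is affine in $\theta_i$. Thus $e^w$ is convex in each variable separately.

Let $\Delta\subset\mathbb C$ be the triangle whose vertices are the cube roots of unity. The maximum of $w$ over $\Delta^n$ is attained at a point $\theta^\circ$ all of whose entries are vertices. The matrix $T(\theta^\circ)$ is a combination of three matrices $Z_1P_{\mathcal F}Z_2$ with coefficients of modulus one. Therefore $s_{3r+1}(T(\theta^\circ))\le\sigma$, and

$$
w(\theta^\circ/4)\ge w(\theta^\circ)-6r\ln2 .
$$

Put $\gamma=1200\,r\ln2$, and let $\theta$ maximize

$$
w(\theta)-\gamma\sum_i\omega_i|\theta_i-\theta_i^\circ/4|^2\quad\text{over }(\Delta/2)^n .
$$

Write $\delta=\theta-\theta^\circ/4$, and let $j$ be the number of singular values of $T(\theta)$ exceeding $\sigma$. We have $w(\theta^\circ)\ge w(2\theta)\ge w(\theta)+j\ln2$. Comparing $\theta$ with the admissible point $\theta^\circ/4$ now gives

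$$
j\ln2+\gamma\sum_i\omega_i|\delta_i|^2\le6r\ln2 .
$$

This implies (3) for $J=\{i:|\delta_i|>1/10\}$.

Let the columns of $Q_1,Q_2$ be the leading $j$ left and right singular vectors of $T(\theta)$. Let $\mathcal L,\mathcal R$ be their spans, and take $x,y,\eta$ as in the statement, with $\|x\|=\|y\|=1$.

The triangle $\Delta/2=\Delta/4+\Delta/4$ contains the disc of radius $1/8$ about $\theta_i^\circ/4$. Thus $\theta+z\eta$ is admissible for complex $|z|\le1/40$. Maximality of $\theta$ yields

$$
w(\theta+z\eta)\le w(\theta)+\operatorname{Re}(\xi z)+\gamma|z|^2,\qquad \xi=2\gamma\sum_i\omega_i\bar\delta_i\eta_i. \tag{6}
$$

With $T_z=T(\theta+z\eta)$, define the entire functions

$$
f_0(z)=e^{-w(\theta)-\xi z}\sigma^{-j}\det(Q_1^*T_zQ_2),
$$

$$
f_1(z)=e^{-w(\theta)-\xi z}\sigma^{-j-1}\det\big([Q_1\ x]^*\,T_z\,[Q_2\ y]\big).
$$

By (5) and (6), both are bounded in modulus by $e^{\gamma|z|^2}$ for $|z|\le1/40$. Since $f_0(0)=1$, this bound forces $f_0'(0)=0$.

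Moreover, $x^*T_0Q_2=0$ and $Q_1^*T_0y=0$. The Schur complement formula gives

$$
f_1(z)=\sigma^{-1}f_0(z)\big(x^*T_zy+O(z^2)\big),
$$

so $f_1'(0)=x^*T(\eta)y/\sigma$. Cauchy's estimate on the circle $|z|=(2\gamma)^{-1/2}<1/40$ gives $|f_1'(0)|\le\sqrt{2e\gamma}$. Finally, $\sigma\sqrt{2e\gamma}\le202\sqrt r\,K$. ∎

We can now combine the two lemmas.

**Theorem 3.3 (Rescaling with outliers).** *Let $X,Y$ be SPD, $r\ge1$, and $\alpha>0$. Suppose $\lambda_{r+1}(Y_{\mathcal{FF}}X_{\mathcal{FF}})\le\alpha$ for all $\mathcal F$. Then there is a $D$ with*

$$
\lambda_{24r+1}(DX)\,\lambda_{24r+1}(D^{-1}Y)\le3\cdot10^5\,r\alpha. \tag{7}
$$

*If $Y=X^{-1}$ and $\alpha\ge1$, there is also a $D$ with*

$$
\lambda_{4r+1}(DX)\,\lambda_{4r+1}(D^{-1}Y)\le300\,\alpha^2. \tag{8}
$$

*Proof.* For (7), apply Lemma 3.1 with $\tau=520\sqrt{r\alpha}$ and $\tau'=540\sqrt{r\alpha}$. It suffices to show $\nu<24r$, so suppose $\nu\ge24r$.

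Since $\Pi_U\preceq\hat X/\tau$ and $\Pi_V\preceq\hat Y/\tau$, (1) and (2) give

$$
s_{r+1}(\Pi_UP_{\mathcal F}\Pi_V)\le\sqrt\alpha/\tau\quad\text{for all }\mathcal F.
$$

Apply Lemma 3.2 with $Z_1=\Pi_U$, $Z_2=\Pi_V$ and $\omega_i=p_i/\nu$. For $x$ in the complex range of $U$ and $y$ in that of $V$, we have $x^*T(\eta)y=\sum_i\eta_i\bar x_iy_i$. If also $x\perp\mathcal L$ and $y\perp\mathcal R$, choosing the phases of $\eta$ in (4) gives

$$
\sum_{i\notin J}|x_i|\,|y_i|\le\frac{202}{520}\,\|x\|\,\|y\|. \tag{9}
$$

Let $Q$ be the orthogonal projection onto $(U^{1/2}\mathcal L)^\perp$. Take $x=U^{1/2}Q\zeta$, where $\zeta$ is a standard complex Gaussian vector. Then $x$ lies in the range of $U$ and is orthogonal to $\mathcal L$. Its covariance $U'=U^{1/2}QU^{1/2}$ satisfies $U'\preceq U$ and $\operatorname{tr}(U-U')\le j$. Construct an independent $y$, with covariance $V'$, from $V$ and $\mathcal R$ in the same way.

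We have $\mathbb E|x_i|=\frac12\sqrt{\pi U'_{ii}}$ and $\mathbb E\|x\|\le\sqrt\nu$, and likewise for $y$. Since $0\le U'_{ii},V'_{ii}\le p_i$,

$$
\sum_{i\notin J}\sqrt{U'_{ii}V'_{ii}}\ \ge\ \sum_{i\notin J}(U'_{ii}+V'_{ii}-p_i)\ \ge\ \nu(1-\omega(J))-2j\ \ge\ \frac\nu2 .
$$

The last step uses (3) and $\nu\ge24r$. Taking expectations in (9) gives $\pi/8\le202/520$, which is false. This proves (7).

For (8), apply Lemma 3.1 with $\tau=17\alpha$ and $\tau'=\sqrt{300}\,\alpha$. Let $\Pi_+$ be the spectral projection of $\hat X$ for $[1,\infty)$, and let $\Pi_-=I-\Pi_+$. Since $\hat Y=\hat X^{-1}$,

$$
\Pi_-\preceq\hat Y,\qquad\Pi_+\preceq\hat X,\qquad\Pi_U\Pi_-=\Pi_V\Pi_+=0 .
$$

One of the two sums $\sum_ip_i(\Pi_\pm)_{ii}$ is at least $\nu/2$. The two cases are symmetric under the exchange of $X$ and $Y$, so suppose it is the sum with $\Pi_-$.

This sum is the mean of $\operatorname{tr}(U\Sigma\Pi_-\Sigma)$ over all diagonal sign matrices $\Sigma$. Choose $\Sigma=2P_{\mathcal F}-I$ for which the trace is at least $\nu/2$. The matrix $G=\Pi_U\Sigma\Pi_-=2\Pi_UP_{\mathcal F}\Pi_-$ is a contraction, and $s_{r+1}(G)^2\le4\alpha/\tau<1/4$ by (1) and (2). Hence

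$$
\nu/2\le\operatorname{tr}(UGG^T)\le r+\nu/4 .
$$

Thus $\nu\le4r$, which proves (8). ∎

## 4 Comparison with Diagonal Scaling

To apply Theorem 3.3, we need an upper bound on an eigenvalue. The definition of $K_r(H)$ only bounds a ratio on each face. The following lemma supplies the missing normalization.

**Lemma 4.1 (Reduction to the exact inverse).** *For every SPD $H$, every $r\ge0$ and every $\mathcal F$,*

$$
\lambda_{3r+2}(C_{\mathcal F})\le\kappa_r(HA)\,K_r(H).
$$

*Proof.* The block inversion formula gives

$$
I-C_{\mathcal F}^{-1}=A_{\mathcal{FF}}^{-1}A_{\mathcal{FA}}A_{\mathcal{AA}}^{-1}A_{\mathcal{AF}} .
$$

Permuting the factors cyclically shows that $C_{\mathcal F}$ and $C_{\mathcal A}$ have the same eigenvalues greater than $1$.

We may assume $\lambda_{3r+2}(C_{\mathcal F})>1$. Both sets then have at least $3r+2$ elements, and we may exchange them so that $|\mathcal F|\ge n/2$. Add $r+1$ indices to $\mathcal F$ to obtain $\mathcal G$.

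The set $\mathcal G$ has at least $2r+2$ more elements than its complement. By Theorem 2.1, $\lambda_{|\mathcal G|-2r}(C_{\mathcal G})=1$. Since $P_{\mathcal G}-P_{\mathcal F}$ has rank $r+1$, (1) gives $\lambda_{2r+1}(C_{\mathcal G})\ge\lambda_{3r+2}(C_{\mathcal F})$.

Let $h_-=\lambda_{n-r}(HA)$ and $h_+=\lambda_{r+1}(HA)$. There are $R,R'\succeq0$ of rank at most $r$ with $h_-A^{-1}\preceq H+R$ and $H\preceq h_+A^{-1}+R'$. By (2),

$$
\lambda_{r+1}(H_{\mathcal{GG}}A_{\mathcal{GG}})\ge h_-\lambda_{3r+2}(C_{\mathcal F}),\qquad
\lambda_{|\mathcal G|-r}(H_{\mathcal{GG}}A_{\mathcal{GG}})\le h_+ .
$$

The quotient of the two left-hand sides is at most $K_r(H)$, and $h_+/h_-=\kappa_r(HA)$. ∎

**Theorem 4.2 (Necessary condition).** *Let $A,H$ be SPD, $r\ge1$, and $\beta=\kappa_r(HA)K_r(H)$. There is a $D$ such that*

$$
\kappa_{96r}(DA)\le\min\{1.2\cdot10^6\,r\beta,\ 300\,\beta^2\}.
$$

*Here $\beta=K_r(A^{-1})$ if $H=A^{-1}$, and $\beta\le K_r(H)^2$ in general.*

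*Proof.* Lemma 4.1 gives $\lambda_{4r+1}(C_{\mathcal F})\le\beta$ for all $\mathcal F$. Apply Theorem 3.3 with $X=A$, $Y=A^{-1}$, and $4r$ in place of $r$. For $n>2s$,

$$
\kappa_s(DA)=\lambda_{s+1}(DA)\,\lambda_{s+1}(D^{-1}A^{-1}).
$$

For $n\le2s$ it equals $1$, and it is nonincreasing in $s$. Take the better of the two scalings. ∎

**Theorem 4.3 (Iteration bounds).** *Suppose $N(H)\le N$. There is an SPD matrix $M$, equal to a positive diagonal matrix plus a matrix of rank at most $192N$, such that on every face*

$$
\kappa(M_{\mathcal{FF}}^{-1}A_{\mathcal{FF}})\le1.2\cdot10^6\cdot
\begin{cases}N^3&\text{if }H=A^{-1},\\ N^5&\text{for arbitrary }H.\end{cases}
$$

*Proof.* For $r=\lfloor N\rfloor\ge1$ we have $K_r(H)\le N^2$. Apply Theorem 4.2 and Lemma 2.3. ∎

CG preconditioned by $M_{\mathcal{FF}}$ therefore reduces the energy norm of the error by a factor $\varepsilon$ in $O(N^{3/2}\ln(2/\varepsilon))$, respectively $O(N^{5/2}\ln(2/\varepsilon))$, iterations.

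Together with Lemma 2.3 and Theorem 2.4, this answers the qualitative question. For a family of Hessians, the following are equivalent:

- Some choice of inner preconditioners keeps $N(H)$ bounded.
- The exact inverse keeps $N(A^{-1})$ bounded.
- The Hessians are uniformly spectrally equivalent to positive diagonal matrices plus matrices of bounded rank.

## 5 Sharpness of the Bounds

Let $m\ge2$, $d\ge2m$ and $n=2^d$. Index the coordinates by $x\in\{-1,1\}^d$. The vectors $w_k(x)=x_k/\sqrt n$ form the orthonormal columns of a matrix $W\in\mathbb R^{n\times d}$. For $a,c\ge1$, define

$$
A=I+\sum_{k=1}^d(\mu_k-1)w_kw_k^T,\qquad\mu_k\in[1/c,a], \tag{10}
$$

where each endpoint of the interval occurs at least $m$ times among the $\mu_k$. Then $\kappa(A)=ac$.

Every $w_k$ has entries of equal modulus, so a diagonal scaling cannot separate the large eigenvalues from the small ones. However, the products $x_kx_l$ with $k<l$ are orthonormal, and a single free set can correlate strongly with only a few of them.

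**Theorem 5.1 (Attainment of the bounds).** *The matrices (10) have the following properties.*

1. *For $s\le m/4$ and every $D$, we have $\kappa_s(DA)\ge ac/9$ and $K_s(A^{-1})\ge c/4$.*
2. *If $r,K\ge1$, $a=\min\{r,K\}$ and $c=K$, then $K_r(A^{-1})\le13K$.*
3. *If $K\ge8$, $128\ln^2K\le r\le K$, $a=r$ and $c=K^2$, then $H=(A+K^{-1}I)^{-1}$ satisfies $K_r(H)\le39K$.*

*Proof.* **Part 1.** Let $\delta$ be a median of the diagonal of $D$, and let $\mathcal S=\{i:D_{ii}\ge\delta\}$. Let $W_a$ consist of $m$ columns with $\mu_k=a$.

The positive semidefinite contraction $W_a^TP_{\mathcal S}W_a$ has trace at least $m/2$. Its eigenvalue $\lambda_{s+1}$ is thus at least $(m/2-s)/(m-s)\ge1/3$. From $A\succeq aW_aW_a^T$ and $D\succeq\delta P_{\mathcal S}$ we get $\lambda_{s+1}(DA)\ge a\delta/3$. The same argument gives $\lambda_{s+1}(D^{-1}A^{-1})\ge c/(3\delta)$. Multiplying proves the first inequality.

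For the second, take $\mathcal F=\{x:x_1\cdots x_d=1\}$. Then $W^TP_{\mathcal F}W=I/2$. Hence $C_{\mathcal F}$ has the eigenvalues $(1+\mu_k)^2/(4\mu_k)$, together with $2^{d-1}-d\ge m$ eigenvalues equal to $1$. At least $m$ of the former are at least $c/4$.

**Part 2.** Let $W_+$ and $W_-$ contain the columns with $\mu_k>1$ and $\mu_k<1$. In both parts 2 and 3, the inner preconditioner $H$ satisfies

$$
A\preceq I+aW_+W_+^T,\qquad H\preceq I+KW_-W_-^T,\qquad a\le\min\{r,K\}.
$$

By (2), $\lambda_{r+1}(H_{\mathcal{FF}}A_{\mathcal{FF}})^{1/2}$ is at most the singular value $s_{r+1}$ of

$$
\begin{pmatrix}P_{\mathcal F}&\sqrt K\,P_{\mathcal F}W_-\\ \sqrt a\,W_+^TP_{\mathcal F}&\sqrt{aK}\,W_+^TP_{\mathcal F}W_-\end{pmatrix}.
$$

The entries of $W_+^TP_{\mathcal F}W_-$ are the means $\mathbb E[1_{\mathcal F}\,x_kx_l]$ over the cube, for distinct pairs $\{k,l\}$. By Bessel's inequality, their squares sum to at most $\operatorname{Var}(1_{\mathcal F})\le1/4$. Consequently,

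$$
\lambda_{r+1}(H_{\mathcal{FF}}A_{\mathcal{FF}})\le\Big(1+\sqrt a+\sqrt K+\frac{\sqrt{aK}}{2\sqrt{r+1}}\Big)^2\le13K. \tag{11}
$$

For $H=A^{-1}$, all eigenvalues are at least $1$, which proves part 2.

**Part 3.** Put $t=|\mathcal A|/n$, $\bar t=\max\{t,1/K\}$ and $G=W^TP_{\mathcal A}W$. The diagonal of $G$ is $tI$. Let $f=\sum_{k<l}G_{kl}x_kx_l$.

We use Bonami's inequality [6, Theorem 9.21]: a polynomial of degree two on the cube satisfies $\|f\|_q\le(q-1)\|f\|_2$ for $q\ge2$, with norms taken under the uniform probability measure. For $q=\ln K$, Hölder's inequality gives

$$
\|f\|_2^2=\mathbb E[1_{\mathcal A}f]\le t^{1-1/q}\|f\|_q\le e\,\bar t\,\ln K\,\|f\|_2 .
$$

Thus the Frobenius norm of $G-tI$, which equals $\sqrt2\|f\|_2$, is at most $4\bar t\ln K$. At most $j=\lfloor64\ln^2K\rfloor\le r/2$ eigenvalues of $G$ differ from $t$ by more than $\bar t/2$.

We also use $H_{\mathcal{FF}}\succeq(A_{\mathcal{FF}}+K^{-1}I)^{-1}$. It implies

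$$
\lambda_i(H_{\mathcal{FF}}A_{\mathcal{FF}})\ge\frac{\lambda_i(A_{\mathcal{FF}})}{\lambda_i(A_{\mathcal{FF}})+1/K}\ge\frac1{K+1},\qquad i\le|\mathcal F|. \tag{12}
$$

Suppose first that $t\ge1/K$. We have $A_{\mathcal{FF}}\succeq(I-WW^T)_{\mathcal{FF}}$. The non-unit eigenvalues of the latter matrix are eigenvalues of $I-W^TP_{\mathcal F}W=G$, with the same multiplicities. Hence all but $j$ eigenvalues of $A_{\mathcal{FF}}$ are at least $1/(2K)$. By (12), all but $j$ preconditioned eigenvalues are at least $1/3$. With (11), this gives $\kappa_r\le39K$.

Now suppose that $t<1/K$. Then $\lambda_{j+1}(G)\le3/(2K)$. Since $A,H\preceq I+KWW^T$, both $\lambda_{j+1}(A_{\mathcal{AA}})$ and $\lambda_{j+1}(H_{\mathcal{AA}})$ are at most $5/2$. Therefore

$$
s_{2j+1}(A^{1/2}P_{\mathcal A}H^{1/2})\le5/2 .
$$

Using $P_{\mathcal F}=I-P_{\mathcal A}$ and $\|A^{1/2}H^{1/2}\|\le1$, we obtain $\lambda_{r+1}(H_{\mathcal{FF}}A_{\mathcal{FF}})\le(7/2)^2$. With (12), this gives $\kappa_r\le13(K+1)\le39K$. ∎

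The bound $O(K\min\{r,K\})$ for the exact inverse is thus sharp for all $r,K\ge1$. The bound $O(rK^2)$ is sharp in the range of part 3. Since $m$ is arbitrary, neither bound improves if the rank of the correction may be any function of $r$ and $K$.

In part 3, we also have $K_s(A^{-1})\ge K^2/4$. So the square that Lemma 4.1 loses for general $H$ is necessary, and a shifted inverse can be much better than the exact one.

### 5.1 Iteration Counts

Take $r=\lceil\sqrt K\rceil$ with $K$ large, and write $\kappa=\kappa(A)$. Then $N(H)=O(\sqrt K)$ in both examples. This is $O(\kappa^{1/3})$ in part 2 and $O(\kappa^{1/5})$ in part 3.

No explicit deflation is needed. As in [5], take a residual polynomial with roots at the outliers and a Chebyshev factor for the remaining interval. Large outliers cost one step each. Small outliers occur only in part 3, where there are $O(\ln^2K)$ of them, and each contributes a factor $O(K^2)$ by (11) and (12). On every face, CG therefore needs

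$$
O\big(\kappa^{1/3}\ln(2/\varepsilon)\big),\qquad\text{respectively}\qquad O\big(\kappa^{1/5}(\ln^3\kappa+\ln(2/\varepsilon))\big),
$$

iterations.

A large condition number alone does not force CG to be slow. We now choose the remaining freedom in (10) so that diagonal plus low-rank preconditioning does need $\Omega(\sqrt\kappa)$ iterations.

**Theorem 5.2 (Lower bound for CG).** *Fix $a,c$ with $\kappa=ac\ge16$, and fix $s$ and $\varrho$. Put $\ell=\lfloor\sqrt\kappa/4\rfloor$. Let the $\mu_k$ be the $\ell+1$ extremal points of the Chebyshev polynomial of degree $\ell$ on $[1/c,a]$, each repeated $m$ times.*

*For all sufficiently large $m$, the following holds. If an SPD matrix $M$ is a positive diagonal matrix plus a matrix of rank at most $s$, and $\kappa(M^{-1}A)\le\varrho$, then there is an initial error whose energy norm is not halved by $\ell$ steps of preconditioned CG on the full face.*

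*Proof.* All implied constants depend only on $a,c,s,\varrho$. Scale $M$ so that the spectrum of $M^{-1}A$ lies in $[1,\varrho]$. Then $a^{-1}I\preceq M^{-1}\preceq c\varrho I$.

Write $M^{-1}=E+R$, with $E$ diagonal and $\operatorname{rank}R\le s$. At most $2s$ diagonal entries of $E$ lie outside $[1/a,c\varrho]$. Replace them by $1$ and absorb the difference in $R$. Now $R$ and $M-E^{-1}$ have bounded rank and norm.

By Greenbaum's theorem [7], the worst relative error after $\ell$ steps equals

$$
\delta=\min_{\deg p\le\ell,\ p(0)=1}\ \max_i|p(\lambda_i(M^{-1}A))| .
$$

An optimal $p$ can be written as $\prod_{i=1}^\ell(1-z_i\lambda)$ with $z_i\in[1/\varrho,1]$, because projecting $z_i$ onto this interval increases no factor on $[1,\varrho]$. Its coefficients are therefore bounded.

Let $v=n^{-1/2}(1,\dots,1)^T$ and $X_k=\operatorname{diag}(x_k)$, so that $w_k=X_kv$. Fix one of the extremal points $\mu$, and put

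$$
A_\mu=I+(\mu-1)vv^T,\qquad f_i=(EA_\mu)^iv .
$$

For $i\le\ell$, the entries of $f_i$ are $O(n^{-1/2})$. If $\mu_k=\mu$, then

$$
M^{-1}AX_kf_i-X_kf_{i+1}=M^{-1}\sum_{l\ne k}(\mu_l-1)(w_l^TX_kf_i)\,w_l+RX_kA_\mu f_i .
$$

The squared norms of these vectors, summed over such $k$, are $O(1)$. For the first term on the right, this is Bessel's inequality for the products $x_kx_l$. For the second, it follows from $\sum_k\|RX_kg\|^2\le n\|g\|_\infty^2\|R\|_{\mathrm F}^2$. Likewise, $\sum_k\|(M-E^{-1})w_k\|^2=O(1)$.

For one of the $m$ indices $k$ with $\mu_k=\mu$, all these vectors thus have norm $O(m^{-1/2})$. By induction, $(M^{-1}A)^iw_k=X_kf_i+O(m^{-1/2})$ for $i\le\ell$. It follows that

$$
\frac{w_k^TM\,p(M^{-1}A)\,w_k}{w_k^TMw_k}=q(\mu)+O(m^{-1/2}),\qquad
q(\mu)=\frac{v^TE^{-1}p(EA_\mu)v}{v^TE^{-1}v}.
$$

The left-hand side has modulus at most $\delta$, since $M^{-1}A$ is self-adjoint in the $M$ inner product.

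The function $q$ is a polynomial in $\mu$ of degree at most $\ell$, and $q(0)=1$ because $A_0v=0$. By the extremal property of Chebyshev polynomials, at one of the $\ell+1$ points,

$$
|q(\mu)|\ge1\Big/\cosh\Big(\ell\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)\ge\frac1{\cosh(2/3)}>\frac45 .
$$

Hence $\delta>1/2$ for large $m$. ∎

Taking $\varrho=1.2\cdot10^6N^5$ and $s=\lfloor192N\rfloor$ covers every preconditioner of the kind produced by Theorem 4.3. Its exponents $3/2$ and $5/2$ are therefore also sharp for the actual number of CG iterations.

## 6 Related Work

Preconditioning in face goes back to O'Leary [3]. The approximate variant is analyzed in [1], where its earlier uses are also traced. That analysis gives upper bounds for a fixed face and shows that the condition number bound can be attained. Schmelzer and Stoll [8] discuss which preconditioners restrict cheaply to a changing free set, including diagonal plus low-rank ones. We know of no earlier result showing that this structure is necessary when outliers are allowed.

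The closest result to Theorem 3.3 is Tselishchev's theorem [4], which settled a rescaling conjecture studied in [9]. In our notation, it gives $\lambda_1(DX)\lambda_1(D^{-1}Y)=O(\alpha)$ for some $D$ if $\lambda_1(Y_{\mathcal{FF}}X_{\mathcal{FF}})\le\alpha$ for all $\mathcal F$. The matrix cube theorem of Ben-Tal and Nemirovski [10] is a closely related estimate. Our averaging of (9) is the little Grothendieck argument also used in [4].

At the other extreme, suppose that every subset sum of the matrices $u_iv_i^T$ has rank at most $r$. Edmonds' matroid intersection theorem [11] then splits the indices into two parts, so that the $u_i$ of the first and the $v_i$ of the second span spaces of total dimension at most $r$. Theorem 3.3 covers the range between these norm and rank statements. Theorem 5.1 shows that this range carries a loss that neither of them has.

The idea of compressing away the singular spaces of an extremal matrix comes from Flanders' work on matrix spaces of bounded rank [12]. Lemma 3.2 is a quantitative form of it, obtained through the penalized maximization over complex coefficients. Lemma 3.1 is a smoothed version of the optimality conditions for diagonal scaling that originate with Forsythe and Straus [13].

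## 7 Conclusion

An inner preconditioner that is computed once can have a bounded number of outliers and a bounded remaining condition number on all faces only if the Hessian is spectrally equivalent to a diagonal plus low-rank matrix. Relative to such a preconditioner, the iteration estimate can fall to its power $2/3$ with the exact inverse and to its power $2/5$ with the best inner preconditioner, and no further. A shifted inverse attains the second exponent.

These results concern the worst face and the CG steps within it. They do not count expansion or proportioning steps, and they leave room for larger gains on the faces that a particular run visits. The hypothesis allows one main interval of eigenvalues, so it does not cover fast convergence due to several separated clusters. We have not optimized the constants. For arbitrary inner preconditioners, the sharp joint dependence on $r$ and $K$ outside the range $128\ln^2K\le r\le K$ remains open.
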